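# Metropolis–Hastings with Averaged Acceptance Ratios and a Persistent Coin

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MHAAR algorithm of Andrieu, Yıldırım, Doucet and Chopin averages $N$ acceptance ratios and stays exact by tossing a coin between two proposal mechanisms. We ask what happens if the coin is not tossed again. It then acts as a direction of travel, even when the proposal is an isotropic random walk. If the uniform variable of the acceptance test is kept as well, the gain from $N$ processors changes from polylogarithmic to linear. For a $d$-dimensional Gaussian scale mixture, every reversible sampler choosing among $N$ random-walk candidates has relaxation time at least of order $d^2/\log^2N$. For $N\le d$, keeping the coin alone gives at best $d^2/\sqrt N$, while keeping both variables gives $d^2/N$. This last rate is optimal among all algorithms that use the same proposal and see only ratios of the target. For latent variable models with a unimodal marginal, a run of $K\propto N$ iterations is shown to be as effective as one step of the intractable marginal algorithm with a $K$ times larger increment.

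**Keywords:** Latent variable models; Lifting; Multiproposal MCMC; Non-reversible Markov chains; Parallel computing; Spectral gap.

## 1 Introduction

Let $\pi$ be a probability distribution on $(\mathsf X,\mathcal X)$. From the current state $x$, a Metropolis–Hastings (MH) update draws $y\sim Q(x,\cdot)$ and moves there if a fresh uniform variable falls below
$$r(x,y)=\frac{\pi(\mathrm dy)Q(y,\mathrm dx)}{\pi(\mathrm dx)Q(x,\mathrm dy)}.$$
With $N$ processors one can evaluate $N$ such ratios at once, and one would like the chain to converge $N$ times faster. This is difficult, as we explain with a running example.

**Example 1 (Gaussian scale mixture).** Let $\pi_\star$ be the law of $\sqrt S\,\xi$, where $\xi\sim\mathcal N(0,I_d)$ and $S-1\sim\mathrm{Exp}(1)$ are independent. This is a simple hierarchical prior with unknown scale. The function $\log\pi_\star$ fluctuates over a range of order $d$, and a random-walk MH step changes it by order one. Exploring the scale therefore takes about $d^2$ iterations. Kamatani (2014a) showed that, for scale mixtures, no symmetric increment distribution improves this exponent.

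### 1.1 Using several candidates

Multiproposal algorithms draw $N$ candidates and select one (Liu et al., 2000; see Glatt-Holtz et al., 2026, for their large-$N$ limits). Pozza and Zanella (2025) proved that a reversible scheme of this kind gains at most a factor $N$. For random-walk proposals on well-conditioned log-concave targets, they showed that the gain is only polylogarithmic. Polynomial gains have since been obtained by leaving the multiproposal framework (Grazzi and Zanella, 2025; Pozza and Zanella, 2026).

MH with Averaged Acceptance Ratios (MHAAR; Andrieu et al., 2021) has an unusual feature. A fair coin $c$ decides whether the update uses an average of $N$ forward ratios or the inverse of an average of $N$ backward ratios. The coin is there to secure reversibility, and it is discarded after each iteration.

**Example 2 (Example 1, ctd).** Apply MHAAR to a random-walk proposal. When $c=1$, a candidate is selected with probability proportional to its target density, so $\log\pi_\star$ tends to increase. When $c=2$, a single unselected step is proposed, so $\log\pi_\star$ tends to decrease. For large $N$ and $d$, both moves are nearly always accepted. The diffusive behaviour of $\log\pi_\star$ is then largely due to the coin tosses.

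### 1.2 Using persistent variables

Lifted samplers keep a direction variable and reverse it upon rejection (Gustafson, 1998; Chen et al., 1999; Diaconis et al., 2000; Turitsyn et al., 2011). The closest work to ours is that of Gagnon and Doucet (2021), who combine averaged ratios with a direction on nested models. Their direction comes from the ordering of the models. They redraw the MHAAR coin and the uniform variable at each iteration, and give no rate in $N$.

Neal (2020) showed that the uniform variable can be kept, provided it is rescaled upon acceptance. Its logarithm plays the role of the demon of Creutz (1983) or the Laplace momentum of Nishimura et al. (2020). We borrow both devices.

### 1.3 Contribution

We show that the MHAAR coin can itself serve as the direction, and we determine what this is worth. Write $\ell=-\log(\text{uniform})$ and call it the *level*. For Example 1 with proposal variance $1/d$ and $C\le N\le d$, our results are as follows.

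| Kept between iterations | Relaxation time, in iterations |
|---|---|
| nothing, or the level only | $\ge d^2/(C\log^2N)$ |
| the coin only | $\ge d^2/(C\sqrt N)$ |
| the coin and the level | $\le Cd^2/N$ |

The first line holds for all reversible multiproposal samplers and all increment distributions. The polylogarithmic barrier on this target is therefore a consequence of reversibility. We know of no earlier proof of a linear speed-up for a sampler that selects among Gaussian random-walk candidates in high dimension.

Section 2 gives the algorithm and a comparison theorem on general state spaces. Section 3 proves the linear speed-up for a class of targets and shows that it is optimal. Section 4 treats latent variable models. Proofs are in the Appendices. Throughout, $C$ is a finite constant that may change from line to line, and it is absolute unless stated otherwise.

## 2 Keeping the coin and the level

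### 2.1 Persistent MHAAR

Let $Q_1,Q_2$ be Markov kernels and let $r:\mathsf X^2\to(0,\infty)$ satisfy
$$\pi(\mathrm dx)\,Q_1(x,\mathrm dy)\,r(x,y)=\pi(\mathrm dy)\,Q_2(y,\mathrm dx).\tag{1}$$
When $Q_1=Q_2$, this is the usual MH ratio.

> **Algorithm 1: one iteration of persistent MHAAR**
>
> Input: $(x,c,\ell)\in\mathsf X\times\{1,2\}\times[0,\infty)$.
>
> 1. If $c=1$, draw $y_1,\dots,y_N$ independently from $Q_1(x,\cdot)$ and set $R=N^{-1}\sum_i r(x,y_i)$. Set $x'=y_k$ with probability proportional to $r(x,y_k)$, and set $\ell'=\ell+\log R$.
> 2. If $c=2$, draw $x'\sim Q_2(x,\cdot)$, set $y_1=x$ and draw $y_2,\dots,y_N$ independently from $Q_1(x',\cdot)$. Set $R=N^{-1}\sum_i r(x',y_i)$ and $\ell'=\ell-\log R$.
> 3. If $\ell'\ge0$, return $(x',c,\ell')$. Otherwise return $(x,3-c,\ell)$.

A *run of length $k$* from $x$ draws $c\sim\mathrm{Unif}\{1,2\}$ and $\ell\sim\mathrm{Exp}(1)$, applies Algorithm 1 $k$ times, and returns the final position. Denote its kernel by $P_k$. Then $P_1$ is an MHAAR update, and persistence adds nothing to the cost of an iteration.

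To avoid near-periodicity we randomise the length, as is done for Hamiltonian Monte Carlo (Bou-Rabee and Sanz-Serna, 2017). For an integer $K\ge1$, let $\tau$ be geometric on $\{0,1,\dots\}$ with mean $K$, and put $\bar P_K=\mathbb E[P_\tau]$.

**Theorem 1.** *Algorithm 1 leaves $\pi\otimes\mathrm{Unif}\{1,2\}\otimes\mathrm{Exp}(1)$ invariant. Every $P_k$ is $\pi$-reversible, and $\bar P_K$ is a positive operator on $L^2(\pi)$.*

For a $\pi$-reversible kernel $P$, let $\mathcal E_P(f)=\langle f,(I-P)f\rangle$ and $\mathrm{Gap}(P)=\inf_f\mathcal E_P(f)/\mathrm{var}_\pi(f)$. A run costs $K$ iterations on average, so we measure performance by
$$T_{\rm rel}=K/\mathrm{Gap}(\bar P_K).$$
By positivity, an initial law $\nu\le2\pi$ is brought within total variation distance $\varepsilon<1/2$ of $\pi$ in $O(T_{\rm rel}\log(1/\varepsilon))$ iterations on average.

### 2.2 Motivation: an idealised algorithm

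This subsection is heuristic. As $N\to\infty$, the average $R$ converges to
$$\bar r(x)=\int Q_1(x,\mathrm dy)\,r(x,y)=\frac{\mathrm d(\pi Q_2)}{\mathrm d\pi}(x).$$
The idealised algorithm thus rejects only to the extent that $Q_2$ fails to preserve $\pi$. If $\pi Q_2\approx\pi$, it follows $Q_2$ for a long time when $c=2$, and the time reversal of $Q_2$ when $c=1$.

For finite $N$, $\log R$ carries noise of size $N^{-1/2}$. A fresh level lies within $N^{-1/2}$ of zero once in about $\sqrt N$ iterations, and the direction is then liable to be lost. A level that is kept performs a random walk with steps of size $N^{-1/2}$, and needs about $N$ iterations to reach zero. This explains the last two lines of the table.

### 2.3 Comparison with the unadjusted proposal

The next result says that a run inherits the moves of about $K$ consecutive proposals made without any acceptance test.

**Theorem 2.** *Suppose that, for all $x$,*
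$$\bar r(x)\le e^{\delta},\qquad\int Q_1(x,\mathrm dy)\,r(x,y)^2\le\chi,\qquad\int Q_2(x,\mathrm dy)\,r(y,x)^2\le\chi,$$
*and that $K(\delta+\chi/N)\le1/6$. Let $G=\mathbb E[Q_2^\tau]$. Then, for all $x$ and all measurable $\phi\ge0$,*
$$\bar P_K\phi(x)\ge\tfrac18\big[G(\phi^{3/5})(x)\big]^{5/3}.$$

The proofs of Theorems 1 and 2 are in Appendix A. The quantity to be controlled is a product of averages, like the Rosenbluth weight of configurational-bias Monte Carlo (Siepmann and Frenkel, 1992). The rule $N\propto K$ is familiar from particle MCMC (Andrieu et al., 2010).

## 3 Random-walk proposals

Let $\pi\propto e^{-U}$ on $\mathbb R^d$ with $U\in C^2$. Take $Q_1=Q_2=Q$ with $Q(x,\cdot)=\mathcal N(x,\sigma^2I_d)$, so that $r(x,y)=\pi(y)/\pi(x)$. An iteration consists of one parallel round of $N$ evaluations of $U$. Below, $\|\cdot\|$ is the norm of $L^2(\pi)$.

### 3.1 A linear speed-up

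We assume that, for some positive constants $L,\lambda,A,B$:

- **(A1)** $\nabla^2U\preceq LI_d$.
- **(A2)** $\Delta\pi\le2\lambda\pi$.
- **(A3)** $\mathrm{var}_\pi(g)\le A\|\nabla g\|^2+B\|\Delta g\|^2$ for all $g\in C_b^2$.

Condition (A2) says that adding a little noise nearly preserves $\pi$. Condition (A3) weakens the Poincaré inequality by allowing slowly varying functions, provided the heat flow moves them. In Example 1, the function $|x|^2/d$ has squared gradient of order $1/d$, so the Poincaré constant is at least of order $d$. Its Laplacian, however, equals 2.

**Theorem 3.** *Assume (A1)–(A3) and $L\sigma^2\le1/4$. Let $\chi=\exp\{6\sigma^2(Ld+2\lambda)\}$ and suppose that*
$$K(\lambda\sigma^2+\chi/N)\le1/6.\tag{2}$$
*Then*
$$T_{\rm rel}\le C\left(K+\frac A{\sigma^2}+\frac{d+B\sigma^{-4}}K\right).$$

**Corollary 1.** *There is a constant $C$, depending only on $(L,\lambda,A,B)$, such that the following holds for $d,N\ge C$, with $K$ the largest integer satisfying (2).*

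1. *If $\sigma^2=1/d$, then $T_{\rm rel}\le C(d^2/N+d)$.*
2. *If $d^2\le N\le e^{\sqrt d}$ and $\sigma^2=\log N/\{12(Ld+2\lambda)\}$, then $T_{\rm rel}\le Cd/\log N$.*

Indeed, in the first case $\chi$ is bounded and $K\asymp N\wedge d$. In the second, $\chi=\sqrt N$ and $K\asymp d/\log N$.

**Example 3 (Example 1, ctd).** Let $\pi$ be the law of $Z+\sqrt S\,\xi$, where $Z$ is independent of $(S,\xi)$ and has any law with Poincaré constant $C_Z$. No symmetry or product structure is required. Then (A1)–(A3) hold in every dimension with
$$L=\lambda=1,\qquad A=C_Z+3,\qquad B=2.$$

**Remark 1.** Polynomial tails can also be treated. Let $S$ have a positive density $p$ on $[1,\infty)$ such that $e^{\lambda s}p(s)$ is non-decreasing, for example a Pareto density. With the tuning of Corollary 1(1), an initial law $\nu\le2\pi$ is still brought within any fixed total variation distance of $\pi$ in $O(d^2/N+d)$ iterations on average. The implied constant depends on $p$, $C_Z$ and the accuracy.

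Theorem 3, Example 3 and Remark 1 are proved in Appendix B.

### 3.2 Lower bounds

Call $(X_n)$ an *$N$-candidate process* if $X_n\sim\pi$ for every $n$ and
$$X_{n+1}\in\{X_n,\ X_n+W_{n,1},\dots,X_n+W_{n,N}\},$$
where each $W_{n,i}$ is independent of $X_n$. The increments may have any laws and may depend on each other. The selection rule is arbitrary and may use memory. At equilibrium, the positions of Algorithm 1 form such a process.

**Theorem 4.** *Let $\pi=\pi_\star$ and $d\ge C$.*

1. *If an $N$-candidate process is a component of a stationary reversible Markov chain, the inverse spectral gap of that chain is at least $d^2/\{C\log^2(eN)\}$.*
2. *Let $P$ be a positive reversible kernel obtained by running an $N$-candidate process for an independent number of steps with mean $K$. Then $K/\mathrm{Gap}(P)\ge d/\{C\log(eN)\}$.*
3. *Modify Algorithm 1 by redrawing $\ell\sim\mathrm{Exp}(1)$ at every iteration. If $\sigma^2=1/d$ and $N\le d$, then $T_{\rm rel}\ge d^2/(C\sqrt N)$ for every $K$.*

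Part 1 combines the test function of Caracciolo et al. (1994) with a maximum over candidates, as in Pozza and Zanella (2025). It covers multiple-try Metropolis and MHAAR. It also covers the variant that keeps only the level, since that chain is reversible in $(x,\ell)$. Part 2 shows that Corollary 1(2) is sharp.

To show that the term $d^2/N$ is also unavoidable, we allow a much larger class. A *ratio-based algorithm* starts from a point $X_0$. It repeatedly picks one of the points generated so far, perturbs it with $Q$, and is told the ratio of $\pi$ at the new point to $\pi(X_0)$. It eventually outputs one of its points. Its decisions are arbitrary randomised functions of the ratios seen, but it does not see coordinates. No invariance or Markov property is assumed. Algorithm 1 belongs to this class.

**Theorem 5.** *There are $\varepsilon>0$ and $C$ such that, for $d\ge C$ and $\sigma^2=1/d$, one can find targets $\pi_0=\pi_\star$ and $\pi_1$, and initial laws $\nu_i\le2\pi_i$, with the following properties.*

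1. *Both targets satisfy (A1)–(A3) with absolute constants.*
2. *If a ratio-based algorithm, run on $\pi_i$ from $\nu_i$, has output within total variation distance $\varepsilon$ of $\pi_i$ for $i=0,1$, then it generates at least $d^2/C$ points on average for one value of $i$.*

For $C\le N\le d$, persistent MHAAR therefore performs the least possible total work up to a constant, and spreads it evenly over $N$ processors. The proofs are in Appendix C.

## 4 Latent variable models

We now consider the setting for which MHAAR was designed. Let $\pi(\theta,z)=\pi(\theta)\pi_\theta(z)$ be a positive density on $\mathbb R^p\times\mathsf Z$, known up to a constant, whose marginal $\pi(\theta)$ is intractable. Let $\Gamma_\theta$ be a $\pi_\theta$-reversible kernel whose norm on the centred functions of $L^2(\pi_\theta)$ is at most $\rho$, for every $\theta$.

For an increment $h\in\mathbb R^p$, define two moves from $(\theta,z)$:

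- $Q_1$ goes to $(\theta-h,z')$ with $z'\sim\Gamma_\theta(z,\cdot)$.
- $Q_2$ goes to $(\theta+h,z')$ with $z'\sim\Gamma_{\theta+h}(z,\cdot)$.

By reversibility of $\Gamma_\theta$, (1) holds with
$$r\big((\theta,z),(\theta-h,z')\big)=\pi(\theta-h,z')/\pi(\theta,z').$$
This is the Metropolis-within-Gibbs ratio, which is also the one averaged by the MHAAR-S algorithm of Andrieu et al. (2021) without annealing.

Let $q$ be a symmetric law on $\mathbb R^p$. Define the $\pi$-reversible kernel $\tilde P_K$ as follows: update $z$ with $\Gamma$, draw $h\sim q$, perform a run of length exactly $K$, and update $z$ with $\Gamma$ again. Let $P^{\rm marg}_K$ be the random-walk MH kernel for $\pi(\theta)$ with increment $Kh$, $h\sim q$.

**Theorem 6.** *Suppose that $\pi(\theta)$ is quasi-concave and that $\int\pi_\theta^2/\pi_{\theta+h}\le\chi$ for all $\theta$ and $q$-almost all $h$. If $N\ge4\chi K$ and $\rho\le1/(8K^2\sqrt\chi)$, then*
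$$\mathrm{Gap}(\tilde P_K)\ge\mathrm{Gap}(P_K^{\rm marg})/88.$$

The proof is in Appendix D. The moment condition concerns the small increment $h$, whereas the conclusion concerns $Kh$. If a sampler for $\pi_\theta$ has absolute spectral gap at least $\gamma$ for all $\theta$, the condition on $\rho$ is met by iterating it $O(\gamma^{-1}\log(2K\chi))$ times.

**Example 4 (A centred hierarchy).** Let $\theta\sim\mathcal N(0,1)$ and, given $\theta$, let $z_1,\dots,z_T$ be independent $\mathcal N(\theta,1)$ variables. Take $\Gamma_\theta(z,\cdot)=\pi_\theta$.

- For $K=1$, which is ordinary MHAAR, the inverse gap is at least $T/\{C\log(eN)\}$ for every $q$.
- Let $q$ be uniform on $[-T^{-1/2},T^{-1/2}]$, $N\ge11$ and $K=\lfloor (N/11)\wedge\sqrt T\rfloor$. Then
$$K/\mathrm{Gap}(\tilde P_K)\le C\big(T/N+\sqrt T\big).$$

The gain again changes from logarithmic to linear, until the relaxation time reaches the square root of its original value.

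## 5 Discussion

The two mechanisms of MHAAR are time reversals of each other, so its coin is a ready-made direction variable. Averaging makes the noise in the acceptance ratio small, and keeping the level turns this accuracy into runs of length proportional to $N$.

The results have limits. In Section 3, the slow direction must be one that the proposal itself moves, as expressed by (A2) and (A3). We claim no polynomial gain for well-conditioned log-concave targets. A user who knows the scale structure can also exploit it directly (Kamatani, 2014b), whereas Algorithm 1 uses only ratios.

Our burn-in statements assume a warm start, and communication costs are ignored. Theorem 4(3) and Theorem 5 concern the scaling $\sigma^2=1/d$. For $d<N<d^2$, our upper and lower bounds differ by a factor of order at most $\log N$. No optimality is claimed in Section 4.

## A Proofs for Section 2

### A.1 Proof of Theorem 1

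Let $\mu=\pi\otimes\mathrm{Unif}\{1,2\}\otimes\mathrm{Exp}(1)$, let $\Pi$ be the kernel of Algorithm 1, and let $F$ flip the coin. The kernel $\Pi F$ moves to $(x',3-c,\ell')$ upon acceptance and stays put otherwise. We show that it is $\mu$-reversible.

By (1), the following two measures on $(x,y_1,\dots,y_N)$ coincide:
$$m:=\pi(\mathrm dx)\,r(x,y_1)\prod_{i=1}^NQ_1(x,\mathrm dy_i)=\pi(\mathrm dy_1)\,Q_2(y_1,\mathrm dx)\prod_{i=2}^NQ_1(x,\mathrm dy_i).$$
Put $R=N^{-1}\sum_ir(x,y_i)$. By exchangeability of the candidates, the integral of a test function $\phi\ge0$ over the accepted moves from $c=1$ is
$$\frac12\int\frac{\mathrm dm}R\int e^{-\ell}\,\mathbb I\{\ell\ge0,\ \ell+\log R\ge0\}\,\phi(x,\ell;\,y_1,\ell+\log R)\,\mathrm d\ell.$$
The substitution $\ell'=\ell+\log R$ turns this into
$$\frac12\int\mathrm dm\int e^{-\ell'}\,\mathbb I\{\ell'\ge0,\ \ell'-\log R\ge0\}\,\phi(x,\ell'-\log R;\,y_1,\ell')\,\mathrm d\ell'.$$
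This is the integral over the accepted moves from $(y_1,2,\ell')$, read backwards. Hence $\Pi F$ is reversible, $\Pi$ preserves $\mu$, and $\Pi^*=F\Pi F$.

Functions of $x$ alone are fixed by $F$. For two such functions we get $\langle f,\Pi^kg\rangle=\langle\Pi^kf,g\rangle$, so $P_k$ is reversible. Finally, $g=\mathbb E[\Pi^\tau]f$ satisfies
$$f-g=K(I-\Pi)g,\tag{3}$$
so $\langle f,\bar P_Kf\rangle=\langle f,g\rangle_\mu\ge\langle g,g\rangle_\mu\ge0$. ∎

Identity (3) holds with any Markov kernel in place of $\Pi$.

### A.2 Proof of Theorem 2

Starting from $Y_0=x$, iterate step 2 of Algorithm 1 and accept every move. This gives a $Q_2$-chain $(Y_j)$ and averages $(R_j)$. Put
$$M_k=\max_{0\le j\le k}R_1\cdots R_j\ge1,$$
where the empty product is 1. A run with initial coin $c=2$ accepts its first $k$ moves exactly when $\ell\ge\log M_k$. Given the other variables, this has probability $1/M_k$. Therefore
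$$\bar P_K\phi(x)\ge\tfrac12\,\mathbb E\big[\phi(Y_\tau)/M_\tau\big].\tag{4}$$

Expand $N^2R_j^2$ into $N^2$ products of two ratios, and condition on the first $j-1$ iterations. The $3N-2$ products that are diagonal or involve $y_1$ have mean at most $\chi$, by Cauchy–Schwarz. The others have mean at most $e^{2\delta}$. We have $\delta\ge0$ because $\pi(\bar r)=1$, and $\delta\le1/6$ by assumption. The conditional mean of $R_j^2$ is thus at most
$$\kappa:=1+3(\delta+\chi/N)\le1+\frac1{2K}.$$

It follows that $\kappa^{-j}(R_1\cdots R_j)^2$ is a non-negative supermartingale. The maximal inequality gives $\mathbb P(M_k\ge a)\le\kappa^k/a^2$. Since $\mathbb E[\kappa^\tau]=\{1-K(\kappa-1)\}^{-1}\le2$, we obtain $\mathbb P(M_\tau\ge a)\le2/a^2$. Hence
$$\big(\mathbb E M_\tau^{3/2}\big)^{2/3}\le\sqrt2\,\Big(\int_0^1s^{-3/4}\,\mathrm ds\Big)^{2/3}\le4.$$
By Hölder's inequality with exponents $5/3$ and $5/2$,
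$$\big(\mathbb E\,\phi(Y_\tau)^{3/5}\big)^{5/3}\le\mathbb E\big[\phi(Y_\tau)/M_\tau\big]\,\big(\mathbb E M_\tau^{3/2}\big)^{2/3}.$$
Combining this with (4) proves the theorem. ∎

## B Proofs for Section 3.1

Write $H_sf(x)=\mathbb E f(x+\sqrt s\,\xi)$, so that $Q=H_{\sigma^2}$ and $\partial_sH_s=\frac12\Delta H_s$.

### B.1 Proof of Theorem 3

**Step 1: the hypotheses of Theorem 2.** Let $W$ be a Brownian motion. By (A2) and Itô's formula, $e^{-\lambda s}\pi(x+W_s)$ is a non-negative local supermartingale. Hence $H_s\pi\le e^{\lambda s}\pi$. In particular $\bar r\le e^{\lambda\sigma^2}$, and
$$\|H_s\phi\|^2\le\pi\big(H_s(\phi^2)\big)\le e^{\lambda s}\|\phi\|^2.\tag{5}$$

Since $\Delta\pi/\pi=|\nabla U|^2-\Delta U$, conditions (A1) and (A2) give $|\nabla U|^2\le D:=Ld+2\lambda$. Using (A1) and $2L\sigma^2\le1/2$,
$$\begin{aligned}\mathbb E\,r(x+\sigma\xi,x)^2&\le\mathbb E\exp\{2\sigma\langle\nabla U(x),\xi\rangle+L\sigma^2|\xi|^2\}\\&=(1-2L\sigma^2)^{-d/2}\exp\Big\{\frac{2\sigma^2|\nabla U(x)|^2}{1-2L\sigma^2}\Big\}\le e^{6\sigma^2D}.\end{aligned}$$
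The function $\xi\mapsto\log r(x,x+\sigma\xi)$ is $\sigma\sqrt D$-Lipschitz, and its mean is at most $\lambda\sigma^2$ by Jensen's inequality. Gaussian concentration gives
$$\mathbb E\,r(x,x+\sigma\xi)^2\le e^{2\lambda\sigma^2+2\sigma^2D}\le\chi.$$
So Theorem 2 applies with $\delta=\lambda\sigma^2$.

**Step 2: two pointwise bounds.** Fix a bounded $f$ and put $t=K\sigma^2$. With $(Y_k)$ the $Q$-chain started at $x$, define
$$\Lambda(x)=\big(\mathbb E|f(Y_\tau)-f(x)|^{6/5}\big)^{5/6}.$$
Apply Theorem 2 to $\phi=(f-f(x))^2$ and integrate over $x$. This gives
$$\|\Lambda\|^2\le16\,\mathcal E_{\bar P_K}(f).\tag{6}$$

By lack of memory, $Q^mGf(x)=\mathbb E[f(Y_\tau)\mid\tau\ge m]$. Since $\mathbb P(\tau\ge m)\ge e^{-m/K}$,
$$|Q^mGf-f|\le e^{m/K}\Lambda.\tag{7}$$

For $k\ge1$, the vector $\xi_k=(Y_k-x)/(\sigma\sqrt k)$ is standard Gaussian, and
$$\nabla Q^kf(x)=\mathbb E[(f(Y_k)-f(x))\,\xi_k]/(\sigma\sqrt k).$$
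Put $f_1=Q^KGf$. For any unit vector $v$, Hölder's inequality gives
$$|\langle v,\nabla f_1(x)\rangle|\le\frac e{\sqrt t}\,\mathbb E\big[|f(Y_\tau)-f(x)|\,|\langle v,\xi_\tau\rangle|;\ \tau\ge K\big]\le\frac{15^{1/6}e}{\sqrt t}\Lambda(x).$$
Therefore
$$|\nabla f_1|\le5\Lambda/\sqrt t.\tag{8}$$

**Step 3: a smooth approximation of $f$.** Let
$$g=\sigma^{-2}\int_t^{t+\sigma^2}H_sf_1\,\mathrm ds\in C_b^2.$$
By (2), $e^{\lambda s/2}\le2$ for $s\le2t$. Hence (5) and (8) give
$$\|\nabla g\|\le10\|\Lambda\|/\sqrt t.$$
By the heat equation and (3) applied to $Q$,
$$\Delta g=2\sigma^{-2}(Q-I)Q^{2K}Gf=2t^{-1}Q^{2K}(Gf-f).$$
So (5) and (7) give $\|\Delta g\|\le4\|\Lambda\|/t$.

It remains to bound $\|f-g\|$. By (7), $\|f-H_tf_1\|\le e^2\|\Lambda\|$. Gaussian integration by parts gives
$$\Delta H_sf_1(x)=s^{-1/2}\,\mathbb E\langle\nabla f_1(x+\sqrt s\,\xi),\xi\rangle,$$
and so $|\Delta H_sf_1|^2\le(d/s)H_s|\nabla f_1|^2$. For $t\le s\le2t$, (5) and (8) then give $\|\Delta H_sf_1\|\le10\sqrt d\,\|\Lambda\|/t$. Integrating the heat equation over a time at most $\sigma^2$ yields
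$$\|g-H_tf_1\|\le5\sqrt d\,\|\Lambda\|/K.$$

Applying (A3) to $g$, we conclude that
$$\sqrt{\mathrm{var}_\pi(f)}\le\|f-g\|+\sqrt{\mathrm{var}_\pi(g)}\le\Big(e^2+\frac{5\sqrt d}K+10\sqrt{\frac At}+\frac{4\sqrt B}t\Big)\|\Lambda\|.$$
Square this, use (6) and multiply by $K$. Bounded functions are dense in $L^2(\pi)$, so the theorem follows. ∎

### B.2 Proofs for Example 3 and Remark 1

In both cases $\pi$ is the law of $X'+\xi'$ for an independent standard Gaussian $\xi'$. Therefore
$$\nabla^2U(x)=I_d-\mathrm{cov}(X'\mid X'+\xi'=x)\preceq I_d,$$
which is (A1). Applying $H_u$ shifts the mixing density by $u$, and $p(s-u)\le e^{\lambda u}p(s)$. Thus $H_u\pi\le e^{\lambda u}\pi$, and differentiation at $u=0$ gives (A2).

**Condition (A3) in Example 3.** Let $\eta\sim\mathrm{Exp}(1)$ be independent of $W$. By Itô's formula,
$$g(W_\eta)-g(0)=\int_0^\eta\langle\nabla g(W_s),\mathrm dW_s\rangle+\frac12\int_0^\eta\Delta g(W_s)\,\mathrm ds.$$
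The first term has second moment
$$\int_0^\infty e^{-s}\,\mathbb E|\nabla g(W_s)|^2\,\mathrm ds=\mathbb E|\nabla g(W_\eta)|^2.$$
For a Lipschitz function $\varphi$ with $\varphi(0)=0$, integration by parts and Cauchy–Schwarz give $\int_0^\infty e^{-s}\varphi^2\le4\int_0^\infty e^{-s}\varphi'^2$. The second term therefore has second moment at most $\mathbb E[\Delta g(W_\eta)^2]$. So the law of $W_\eta$ satisfies (A3) with $A=B=2$.

Now $\pi$ is the law of $W_\eta+Z'$, where $Z'=Z+\xi'$ has Poincaré constant at most $C_Z+1$. Decompose the variance by conditioning on $Z'$. The conditional variance contributes at most $2\|\nabla g\|^2+2\|\Delta g\|^2$. By Jensen's inequality, the conditional mean contributes at most $(C_Z+1)\|\nabla g\|^2$. ∎

**Remark 1.** Given $\epsilon>0$, choose $s_0>1$ with $\mathbb P(S>s_0)\le\epsilon$. On $[1,s_0]$ the density $p$ is bounded above and below, so the conditional law of $S$ satisfies a Poincaré inequality. Given $S=s\le s_0$, the vector $Z+\sqrt s\,\xi$ has Poincaré constant at most $C_Z+s_0$, and
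$$\partial_s\mathbb E g(Z+\sqrt s\,\xi)=\tfrac12\mathbb E\Delta g(Z+\sqrt s\,\xi).$$
Conditioning on $S$ therefore gives (A3), with constants free of $d$ and an additional term $\epsilon\,\mathrm{osc}(g)^2$.

In Section B.1 we have $\mathrm{osc}(g)\le\mathrm{osc}(f)$, so that proof now gives
$$\mathrm{var}_\pi(f)\le C_\epsilon(d/K)^2\,\mathcal E_{\bar P_K}(f)+2\epsilon\,\mathrm{osc}(f)^2.$$
The densities $f_m=\mathrm d(\nu\bar P_K^m)/\mathrm d\pi$ take values in $[0,2]$. By positivity, $\mathrm{var}_\pi(f_{m+1})\le\mathrm{var}_\pi(f_m)-\mathcal E_{\bar P_K}(f_m)$. Their variance thus falls below $9\epsilon$ within $O_\epsilon((d/K)^2)$ runs, that is, $O_\epsilon(d^2/K)$ iterations on average. ∎

## C Proofs for Section 3.2

For $\pi_\star$ we can write $U(x)=u(|x|^2)$, where
$$e^{-u(w)}=\int_1^\infty s^{-d/2}e^{-s-w/(2s)}\,\mathrm ds.$$
Under $\pi_\star$, the variable $|X|^2/d$ converges in law to $S$ as $d\to\infty$. We fix a smooth function $b:\mathbb R\to[0,1]$, supported in $[2,4]$ and equal to 1 on $[5/2,7/2]$.

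**Lemma 1.** *We have $0<u'\le1/2$ and $-1/16\le u''\le0$. For $d\ge C$, we also have $u'\ge1/20$ on $[0,5d]$.*

*Proof.* Under the law proportional to the integrand above, $u'=\frac12\mathbb E[1/s]$ and $u''=-\frac14\mathrm{var}(1/s)$. This gives the first claims.

Suppose that $u'(5d)<1/20$. For $d\ge7$, the density of $|X|^2$, which is proportional to $w^{d/2-1}e^{-u(w)}$, is then increasing on $[5d,7d]$. For large $d$ this contradicts $\mathbb P(5\le S\le6)>\mathbb P(6\le S\le7)$. Since $u'$ is non-increasing, the last claim follows. ∎

### C.1 Proof of Theorem 4

**Parts 1 and 2.** Let $f=U\wedge u(5d)$. By Lemma 1, $\mathrm{osc}(f)\le5d/2$. Moreover $f(x)-f(x')\ge d/20$ whenever $|x|^2\ge3d$ and $|x'|^2\le2d$, so $\mathrm{var}_\pi(f)\ge d^2/C$.

By independence, $\mathbb E[\pi(X_n+W_{n,i})/\pi(X_n)]=1$. Markov's inequality and a union bound show that $D_n=(U(X_n)-U(X_{n+1}))_+$ satisfies $\mathbb P(D_n>a)\le Ne^{-a}$. Therefore
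$$\mathbb ED_n\le\log(eN),\qquad\mathbb ED_n^2\le2\log^2(eN).$$

In the reversible case, the Dirichlet form of $f$ is at most $\mathbb ED_0^2$. This proves part 1.

In general, $U(X_n)$ and $U(X_{n+1})$ have the same mean, so $\mathbb E|f(X_{n+1})-f(X_n)|\le2\log(eN)$. We may assume $\mathrm{Gap}(P)>0$. Put $m=\lceil1/\mathrm{Gap}(P)\rceil\le2/\mathrm{Gap}(P)$, and let $X\sim\pi$ and $X'\sim P^m(X,\cdot)$. By positivity of $P$,
$$2(1-e^{-1})\,\mathrm{var}_\pi(f)\le\mathbb E\big(f(X')-f(X)\big)^2\le\frac{5d}2\cdot2mK\log(eN).$$
This proves part 2.

**Part 3.** Let $\Pi_0$ be the modified kernel on $(x,c)$. It preserves $\pi\otimes\mathrm{Unif}\{1,2\}$. Let $\mathsf B=\{2d\le|x|^2\le4d\}$, and let $\beta(x)=\mathbb E(1-R)_+$ be the rejection probability from $(x,1)$.

We first bound $\beta$ from below on $\mathsf B$. Write $r_i=r(x,y_i)$ and use primes for independent copies. Since $\bar r\le e^{1/d}$, symmetrisation and Khintchine's inequality give
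$$\beta(x)\ge\frac12\mathbb E|R-\bar r(x)|-\frac2d\ge\frac14\mathbb E|R-R'|-\frac2d\ge\frac{\mathbb E|r_1-r_1'|}{4\sqrt{2N}}-\frac2d.$$
For $x\in\mathsf B$, the increment $|y_1|^2-|x|^2$ is a centred Gaussian variable of variance at least 8, plus the term $|\xi|^2/d$, which tends to 1. Each of the events "increment $\le0$" and "increment $\ge1$" thus has probability at least $1/C$. By Lemma 1, they imply $r_1\ge1$ and $r_1\le e^{-1/20}$ respectively. Since $N\le d$, we get $\beta\ge1/(C\sqrt N)$ on $\mathsf B$ for large $d$.

Let $J(\mathrm dx,\mathrm dy)$ be the stationary measure of accepted moves $(x,1)\to(y,1)$. By Section A.1, it is also that of accepted moves $(y,2)\to(x,2)$. Both its marginals are at most $\pi$, and $J(\mathrm dx,\mathrm dy)\le\pi(\mathrm dy)Q(y,\mathrm dx)$. The form $\mathcal E_0(g)=\langle g,(I-\Pi_0)g\rangle$ is half the mean squared increment of $g$, so
$$\mathcal E_0(g)\ge\frac12\sum_{c=1}^2\int\big(g(y,c)-g(x,c)\big)^2\,\mathrm dJ+\frac14\int\beta(x)\big(g(x,1)-g(x,2)\big)^2\,\mathrm d\pi.\tag{9}$$

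Now take $f(x)=b(|x|^2/d)$. Then $\mathrm{var}_\pi(f)\ge1/C$, and
$$\int(f(y)-f(x))^2\,\mathrm dJ\le Cd^{-2}\,\mathbb E\big(|X+\sigma\xi|^2-|X|^2\big)^2\le Cd^{-2}.$$
By stationarity,
$$\langle f,(I-\Pi_0)g\rangle=\int\big(f(y)-f(x)\big)\big(g(y,1)-g(x,2)\big)\,\mathrm dJ.$$
The integrand vanishes unless $x$ or $y$ lies in $\mathsf B$. Add and subtract $g(x,1)$ if $x\in\mathsf B$, and $g(y,2)$ otherwise. Cauchy–Schwarz and (9) give
$$\langle f,(I-\Pi_0)g\rangle^2\le a\,\mathcal E_0(g),\qquad a=C\sqrt N/d^2.$$

Finally let $g=\mathbb E[\Pi_0^\tau]f$, so that $\mathcal E:=\langle f,f-g\rangle$ is the Dirichlet form of a run. By (3),
$$\mathcal E=K\langle f,(I-\Pi_0)g\rangle\qquad\text{and}\qquad\mathcal E=\|f-g\|^2+K\mathcal E_0(g).$$
Hence $\mathcal E^2\le K^2a\,\mathcal E_0(g)\le Ka\,\mathcal E$. This gives $T_{\rm rel}\ge\mathrm{var}_\pi(f)/a$. ∎

### C.2 Proof of Theorem 5

**The second target.** For large $d$, the map $\Psi(w)=w+b(w/d)$ is an increasing diffeomorphism of $[0,\infty)$, equal to the identity outside $[2d,4d]$. Let $v=u\circ\Psi$ and $\pi_1(x)\propto e^{-v(|x|^2)}$. Then
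$$\pi_1/\pi_0=e^{u-v}/Z_1,\qquad e^{-1/2}\le e^{u-v}\le1,$$
for a normalising constant $Z_1\le1$. Condition (A3) therefore passes from $\pi_0$ to $\pi_1$, with constants multiplied by $e^{1/2}$.

The Hessian of $v(|x|^2)$ is $2v'I_d+4v''xx^{\top}$. Lemma 1 gives $v'\le\Psi'/2$ and $v''\le|\Psi''|/2$, so (A1) holds with $L=1+O(1/d)$. Next, with $w=|x|^2$,
$$\Delta\pi_1/\pi_1=4w(v'^2-v'')-2dv'.$$
On $[2d,4d]$ we have $w=\Psi(w)+O(1)$, $v'(w)=u'(\Psi(w))+O(1/d)$ and $v''(w)=u''(\Psi(w))+O(1/d)$. The last display is thus within $O(1)$ of the value of $\Delta\pi_0/\pi_0$ at squared radius $\Psi(w)$. Outside this interval the two agree. This proves (A2).

**Marks and initial laws.** Define the *mark* of a point $x$ to be $|x|^2$ under target 0 and $\Psi(|x|^2)$ under target 1. The ratios shown to the algorithm are then the same function of the marks in both cases.

Let $\nu_0=\pi_0$, and let $\nu_1$ be the rotation-invariant law whose mark has the same distribution. Then
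$$\frac{\mathrm d\nu_1}{\mathrm d\pi_1}=Z_1\Big(\frac{\Psi(w)}w\Big)^{d/2-1}\Psi'(w)\le e^{1/4}(1+O(1/d))\le2.$$

In both cases, $\mathsf D=\{|x|^2\notin[2d,4d]\}$ is the event that the mark lies outside $[2d,4d]$. By Lemma 1, $e^{u-v}\le e^{-1/20}$ on $[5d/2,7d/2]$, so $Z_1\le1-1/C$. Since $\pi_1(\mathsf D)=\pi_0(\mathsf D)/Z_1$, there is an absolute $\varepsilon>0$ such that, for large $d$,
$$\pi_1(\mathsf D)-\pi_0(\mathsf D)\ge6\varepsilon.\tag{10}$$

**The information in one point.** A child of a point of radius $a$ has squared radius $(a+\sigma\zeta)^2+V$. Here $\zeta\sim\mathcal N(0,1)$, and $dV$ is an independent chi-squared variable with $d-1$ degrees of freedom. So the law of a new mark, given the past, depends only on the mark of its parent.

We have $\mathbb EV^2\le1$. Replacing every $V$ by $V\wedge d$ therefore changes the law of the first $n$ marks by at most $n/d^2$ in total variation. We make this replacement in both cases.

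For $0\le V\le d$, define
$$\varphi_V(s)=\mathrm{sign}(s)\sqrt{s^2+b\big((s^2+V)/d\big)}.$$
This equals $s$ unless $d\le s^2\le4d$. Differentiation gives $\varphi_V'=1+O(1/d)$ and $\partial_V\varphi_V=O(d^{-3/2})$, uniformly in $s$ and $V$.

Suppose the parent has mark $m$. Under target 0, the new mark is $(\sqrt m+\sigma\zeta)^2+V$. Under target 1, the parent has radius $a$ with $\varphi_0(a)=\sqrt m$, and the new mark is
$$\varphi_V(a+\sigma\zeta)^2+V=\big(\sqrt m+\sigma\psi(\zeta)\big)^2+V,\qquad\psi(\zeta):=\frac{\varphi_V(a+\sigma\zeta)-\varphi_0(a)}\sigma.$$
We have $\psi'=1+O(1/d)$ and $|\psi(\zeta)-\zeta|\le C(V+|\zeta|)/d$. Given $V$, the relative entropy of $\psi(\zeta)$ with respect to $\zeta$ is
$$\mathbb E\Big[\frac{\psi^2-\zeta^2}2-\log\psi'\Big]=\mathbb E\Big[\frac{(\psi-\zeta)^2}2+\psi'-1-\log\psi'\Big]\le\frac{C(1+V^2)}{d^2},$$
where the equality is Gaussian integration by parts. Averaging over $V$, the two laws of the new mark have relative entropy at most $C/d^2$, uniformly in $m$.

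**Conclusion.** By the chain rule and Pinsker's inequality, the two laws of the first $n$ marks and decisions are within
$$2n/d^2+C\sqrt n/d$$
in total variation. Choose $n=\lfloor d^2/C'\rfloor$, with an absolute $C'$ large enough for this to be at most $\varepsilon$.

Suppose that the expected number of points is at most $\varepsilon n$ in both cases. By Markov's inequality, each execution stops within $n$ points with probability at least $1-\varepsilon$. The two probabilities that the output lies in $\mathsf D$ then differ by at most $3\varepsilon$. If both outputs were within $\varepsilon$ of their targets, we would have $\pi_1(\mathsf D)-\pi_0(\mathsf D)\le5\varepsilon$, contradicting (10). ∎

## D Proofs for Section 4

### D.1 Proof of Theorem 6

Fix $\theta$ and $h$, draw $z_0\sim\pi_\theta$, and iterate step 2 of Algorithm 1 with every move accepted. Write $\theta_j=\theta+jh$, $\pi_j=\pi_{\theta_j}$, $\Gamma_j=\Gamma_{\theta_j}$ and $\omega_j=\pi_{j-1}/\pi_j$. Then $z_j\sim\Gamma_j(z_{j-1},\cdot)$, and
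$$R_j=\frac{\pi(\theta_{j-1})}{\pi(\theta_j)}\tilde R_j,\qquad\tilde R_j=\frac1N\Big(\omega_j(z_{j-1})+\sum_{i=2}^N\omega_j(z_j^{(i)})\Big),\qquad z_j^{(i)}\sim\Gamma_j(z_j,\cdot).$$

Put $\epsilon=\rho\sqrt\chi\le1/(8K^2)$. We have $\pi_j(|\Gamma_j\omega_j-1|)\le\epsilon$. By reversibility, $\Gamma_j\omega_j$ is the density of $\pi_{j-1}\Gamma_j$ with respect to $\pi_j$. By induction, the law of $z_j$ is therefore within $j\epsilon/2$ of $\pi_j$ in total variation.

Define
$$a_j=|\Gamma_j\omega_j(z_j)-1|+\omega_j(z_{j-1})/N.$$
Since $\pi_{j-1}(\omega_j)\le\chi$, for $j\le K$ we get
$$\mathbb E[1\wedge a_j]\le\epsilon+\frac{j\epsilon}2+\frac\chi N+\frac{(j-1)\epsilon}2\le\frac1{2K}.$$
Thus $\sum_{j\le K}a_j<1$ with probability at least $1/2$.

Given $z_0,\dots,z_K$, the variables $\tilde R_j$ are independent, with means at most $e^{a_j}$. On the event above, the maximal inequality gives $\max_{k\le K}\tilde R_1\cdots\tilde R_k\le2e$ with conditional probability at least $1/2$. By quasi-concavity, $\pi(\theta_k)\ge\pi(\theta)\wedge\pi(\theta_K)$ for $k\le K$. In the notation of Section A.2, we therefore have
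$$\frac1{M_K}\ge\frac1{2e}\min\Big\{1,\frac{\pi(\theta+Kh)}{\pi(\theta)}\Big\}$$
with probability at least $1/4$.

Let $P$ be the kernel of the run, averaged over $h$. The initial coin equals 2 with probability $1/2$, and $16e<44$. Hence every function $\bar f$ of $\theta$ alone satisfies
$$\mathcal E_P(\bar f)\ge\mathcal E_{P_K^{\rm marg}}(\bar f)/44.$$

For a general $f$, write $f=\bar f+\tilde f$ with $\bar f=\mathbb E_\pi[f\mid\theta]$. Then $\Gamma f=\bar f+\Gamma\tilde f$ is an orthogonal decomposition, and $\|\Gamma\tilde f\|\le\rho\|\tilde f\|$. Since $\tilde P_K=\Gamma P\Gamma$,
$$\begin{aligned}\mathcal E_{\tilde P_K}(f)&=\|f\|^2-\|\Gamma f\|^2+\mathcal E_P(\Gamma f)\\&\ge(1-\rho^2)\|\tilde f\|^2+\tfrac12\mathcal E_P(\bar f)-\mathcal E_P(\Gamma\tilde f)\\&\ge(1-3\rho^2)\|\tilde f\|^2+\tfrac1{88}\mathrm{Gap}(P_K^{\rm marg})\,\mathrm{var}_\pi(\bar f).\end{aligned}$$
As $\rho\le1/8$ and a gap is at most 2, the theorem follows. ∎

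### D.2 Proof for Example 4

**Lower bound.** Let $K=1$, and let $(\theta,z)\to(\theta',z')$ be the MHAAR step at equilibrium. Accepted moves with $c=2$ are the reversals of those with $c=1$. The Dirichlet form of the function $\theta$ is therefore $\mathbb E[(\theta'-\theta)^2;\,c=1]$.

When $c=1$, let $z^{(1)},\dots,z^{(N)}$ be the candidates, and let a bar denote the mean of the $T$ coordinates. Then
$$|\theta'-\theta|\le|\theta'-\bar z'|+\max_i|\bar z^{(i)}-\theta|.$$
Each of the $N+1$ differences on the right has law $\mathcal N(0,1/T)$. The Dirichlet form is thus at most $C\log(eN)/T$, while $\mathrm{var}_\pi(\theta)=1$.

**Upper bound.** Here $\int\pi_\theta^2/\pi_{\theta+h}=e^{Th^2}\le e$ and $\rho=0$, so Theorem 6 applies. The increments of $P_K^{\rm marg}$ are uniform on $[-s,s]$, with $s=K/\sqrt T\le1$.

We use the standard conductance bound (see Andrieu et al., 2024). Suppose a kernel is reversible for $\mathcal N(0,1)$, and its transition laws from any two points at distance at most $\eta\le1$ are within $1-\epsilon$ in total variation. Then its gap is at least $\epsilon^2\eta^2/C$.

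Let $|\theta-\theta'|\le s/4$, and assume by symmetry that $\theta\ge|\theta'|$. Every point of $[\theta'-s/2,\theta']$ can be proposed from both $\theta$ and $\theta'$, and is accepted from both with probability at least $e^{-1/2}$. We may thus take $\eta=s/4$ and $\epsilon=e^{-1/2}/4$. This gives $\mathrm{Gap}(P_K^{\rm marg})\ge K^2/(CT)$, and so
$$K/\mathrm{Gap}(\tilde P_K)\le CT/K\le C\big(T/N+\sqrt T\big).\qquad∎$$
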